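# A short proof that two semidefinite bandwidth bounds are tight for paths and complete multipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy and Sotirov obtained two lower bounds on graph bandwidth from semidefinite programming (SDP) relaxations of the quadratic assignment problem. Their main theorem states that both bounds are tight for paths, cliques and complete bipartite graphs. We give a short, self-contained proof that uses Gram vectors and needs no symmetry reduction. Cliques and complete bipartite graphs are handled by one argument, which applies to every complete multipartite graph with at least two parts.

**Keywords:** Graph bandwidth, complete multipartite graph, semidefinite programming, quadratic assignment problem

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $V=\{1,\dots,n\}$ and at least one edge. A numbering of $G$ is a bijection $\phi$ from $V$ to the set of labels $\{1,\dots,n\}$, and the bandwidth of $G$ is

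$$\mathrm{bw}(G)=\min_\phi\ \max_{uv\in E}|\phi(u)-\phi(v)|.$$

This parameter is NP-hard to compute [7], but there are closed formulas for several families. The following ones concern us:

- the path $P_n$ has bandwidth $1$, and the clique $K_n$ has bandwidth $n-1$;
- for $p\ge q\ge1$, the complete bipartite graph $K_{p,q}$ has bandwidth $\lfloor (p-1)/2\rfloor+q$, as shown by Chvátal [1];
- a complete multipartite graph with $n$ vertices and a largest part of size $p<n$ has bandwidth $n-1-\lfloor p/2\rfloor$, a result usually attributed to Eitner [4]; see also the survey [5].

De Klerk, E.-Nagy and Sotirov [3] introduced two lower bounds, $\mathrm{bw}_{ZKRW}$ and $\mathrm{bw}_{dKS}$, built on the SDP relaxation of the quadratic assignment problem (QAP) by Zhao et al. [10]. By [3, Theorem 4], both equal the bandwidth for paths, cliques and complete bipartite graphs. Van Dam and Sotirov [2] and Rendl et al. [9] later developed further SDP bounds from vertex partitions, but we know of no other proof of this theorem.

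The difficult case in [3] is $K_{p,q}$. There the SDP is block-diagonalized using a coherent algebra, of dimension three if $p=q$ and of dimension six if $p>q$. For $p>q$, two matrix lemmas and a matrix completion corollary then show that certain reduced matrices are constant on the smallest and largest labels. The argument ends with a count of nonzero entries.

### Main results and outline

We prove [3, Theorem 4] directly from the unreduced SDP, and extend it to all complete multipartite graphs with at least two parts. From [3] we keep the idea that a solution must be constant on the extreme labels. For Gram vectors this follows from expanding one squared distance, and one inequality then finishes the proof. The only fact we use about positive semidefinite matrices is that they are Gram matrices. In particular, the formulas listed above are not assumed.

Section 2 recalls the bounds and rewrites the relaxation in terms of vectors. Section 3 contains the proof of tightness.

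### Notation

We write $I$ and $J$ for the identity and all-ones matrices of order $n$, and $E_{ii}$ for the matrix of order $n$ whose only nonzero entry is a one in position $(i,i)$. The Kronecker product is $\otimes$, and $\langle M,N\rangle=\mathrm{tr}(M^TN)$. We write $Y\ge0$ if $Y$ is entrywise nonnegative, and $Y\succeq0$ if it is symmetric positive semidefinite. Matrices of order $n^2$ are indexed by pairs $(i,v)$ of a label $i$ and a vertex $v$, so that $(M\otimes N)_{(i,u),(j,v)}=M_{ij}N_{uv}$.

## 2 The SDP relaxation and its Gram vectors

### 2.1 Bounds by De Klerk, E.-Nagy and Sotirov

Let $A$ be the adjacency matrix of $G$. For $1\le k\le n$, let $B_k$ be the zero-one matrix of order $n$ with $(B_k)_{ij}=1$ exactly when $|i-j|<k$. The relaxation of [10], in the formulation of [8], is

$$\begin{aligned}
\gamma(k):=\max\ &\langle B_k\otimes A,Y\rangle\\
\text{s.t. }\ &\langle I\otimes E_{ii},Y\rangle=\langle E_{ii}\otimes I,Y\rangle=1,\quad i=1,\dots,n,\\
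&\langle I\otimes(J-I)+(J-I)\otimes I,Y\rangle=0,\\
&\langle J\otimes J,Y\rangle=n^2,\\
&Y\ge0,\quad Y\succeq0.
\end{aligned}\tag{1}$$

The feasible set is compact, so the maximum is attained. Let $\gamma_{r,s}(k)$ be the optimal value under the extra constraint $\langle E_{ss}\otimes E_{rr},Y\rangle=1$, which assigns label $s$ to vertex $r$. The bounds of [3] are

$$\mathrm{bw}_{ZKRW}:=\max\{k:\gamma(k)<2|E|\},\qquad
\mathrm{bw}_{dKS}:=\max_r\,\max\{k:\max_s\gamma_{r,s}(k)<2|E|\}.$$

They satisfy

$$1\le\mathrm{bw}_{ZKRW}\le\mathrm{bw}_{dKS}\le\mathrm{bw}(G).\tag{2}$$

The first inequality holds because $B_1\otimes A\le I\otimes(J-I)$ entrywise, which forces $\gamma(1)=0$. The second holds because $\gamma_{r,s}(k)\le\gamma(k)$. For the third, take an optimal numbering $\phi$, and let $x$ be the zero-one vector with $x_{(i,v)}=1$ exactly when $\phi(v)=i$. Then $Y=xx^T$ is feasible for (1), and for every $r$ it satisfies the extra constraint with $s=\phi(r)$. Its objective value is $2|E|$ whenever $k>\mathrm{bw}(G)$.

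### 2.2 Vector form of the relaxation

Write a feasible $Y$ as a Gram matrix, $Y_{(i,u),(j,v)}=y_{iu}^Ty_{jv}$. All these inner products are nonnegative, so the second line of constraints in (1) gives

$$y_{iu}^Ty_{iv}=0\quad(u\ne v),\qquad y_{iv}^Ty_{jv}=0\quad(i\ne j).\tag{3}$$

The first lemma is known. A matrix version is due to Povh and Rendl [8, Lemma 6], and Mehta and Aurora [6] use such arrays of vectors for graph isomorphism. We include the proof.

**Lemma 1** *For every feasible $Y$ there is a unit vector $w$ such that $\sum_v y_{iv}=w$ for each label $i$, and $\sum_i y_{iv}=w$ for each vertex $v$.*

*Proof.* Let $w:=\frac1n\sum_{i,v}y_{iv}$, which is a unit vector because $\langle J\otimes J,Y\rangle=n^2$. Let $s_i:=\sum_v y_{iv}$. By (3), $\|s_i\|^2=\langle E_{ii}\otimes I,Y\rangle=1$. Since $\sum_i s_i=nw$,

$$\sum_i\|s_i-w\|^2=n-2n+n=0.$$

Exchanging the roles of labels and vertices gives the second claim. ■

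**Lemma 2** *If $\gamma(k)\ge2|E|$, then the Gram vectors of an optimal $Y$ satisfy $y_{iu}^Ty_{jv}=0$ whenever $uv\in E$ and $|i-j|\ge k$.*

*Proof.* By Lemma 1, $\langle J\otimes A,Y\rangle=\sum_{u,v}A_{uv}\,w^Tw=2|E|$. The inner products in the statement are nonnegative, and their sum is $\langle (J-B_k)\otimes A,Y\rangle=2|E|-\gamma(k)\le0$. ■

## 3 Tightness of the bounds

### Paths

Numbering a path from one end to the other gives $\mathrm{bw}(P_n)\le1$. Hence equality holds throughout (2).

### Complete multipartite graphs

Suppose that $V$ is split into at least two nonempty parts, and that two vertices are adjacent exactly when they lie in different parts. Let $p$ be the size of a largest part, and put

$$k:=n-1-\lfloor p/2\rfloor.$$

Since $1\le p<n$, we have $1\le k<n$.

Give a largest part the first $\lceil p/2\rceil$ and the last $\lfloor p/2\rfloor$ labels. Every edge has an end outside this part, and the label $i$ of that end satisfies $i-1\le k$ and $n-i\le k$. Thus $\mathrm{bw}(G)\le k$. By (2), it remains to prove that $\gamma(k)<2|E|$.

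Assume that $\gamma(k)\ge2|E|$, and take the Gram vectors of an optimal $Y$. Since $\sum_v y_{1v}=w\ne0$, some part $S$ has $\sum_{v\in S}y_{1v}\ne0$. Define

$$a_i:=\sum_{v\in S}y_{iv},\qquad i=1,\dots,n.$$

Then $a_1\ne0$, and all inner products $a_i^Ta_j$ are nonnegative. Lemma 1 gives $\sum_j a_j=|S|\,w$ and $w-a_j=\sum_{v\notin S}y_{jv}$.

Each vertex in $S$ is adjacent to each vertex outside $S$. So $a_i$ is orthogonal to $w-a_j$ when $|i-j|\ge k$, by Lemma 2, and also when $i=j$, by (3). That is,

$$a_i^Ta_j=a_i^Tw=\|a_i\|^2\qquad\text{if }|i-j|\ge k.\tag{4}$$

Applying (4) to both $(i,j)$ and $(j,i)$, we get

$$\|a_i-a_j\|^2=\big(\|a_i\|^2-a_i^Ta_j\big)+\big(\|a_j\|^2-a_j^Ta_i\big)=0\qquad\text{if }|i-j|\ge k.$$

Hence $a_j=a_1$ for $j\ge k+1$, and $a_j=a_n=a_1$ for $j\le n-k$. Let $T$ be the set of these labels, namely the first $n-k$ and the last $n-k$. Then

$$|T|\,\|a_1\|^2=\sum_{j\in T}a_1^Ta_j\ \le\ \sum_{j=1}^n a_1^Ta_j=|S|\,a_1^Tw=|S|\,\|a_1\|^2,\tag{5}$$

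where the last equality is (4) with $(i,j)=(1,n)$. Therefore $|T|\le|S|\le p$. But

$$|T|=\min\{n,\,2(n-k)\}=\min\{n,\,2\lfloor p/2\rfloor+2\}>p,$$

a contradiction.

Cliques are the case $p=1$, where $k=n-1$. For $K_{p,q}$ with $p\ge q\ge1$ we have $n=p+q$, so $k=\lfloor(p-1)/2\rfloor+q$. This establishes the next theorem, which contains [3, Theorem 4].

**Theorem 3** *Let $G$ be a path on at least two vertices, or a complete multipartite graph with at least two nonempty parts. Then*

$$\mathrm{bw}_{ZKRW}=\mathrm{bw}_{dKS}=\mathrm{bw}(G).$$

*The common value is $1$ for a path, and $n-1-\lfloor p/2\rfloor$ for a complete multipartite graph with $n$ vertices and a largest part of size $p$. In particular, both bounds are tight for $K_n$ $(n\ge2)$ and for $K_{p,q}$ $(p\ge q\ge1)$.*

**Remark 4** *If $Y$ comes from a numbering, then $a_i=w$ when label $i$ is given to a vertex of $S$, and $a_i=0$ otherwise. The proof then becomes a pigeonhole argument: if the labels on every edge differ by less than $k$, all labels in $T$ go to one part, and no part is large enough to hold them. Relations (4) and (5) carry these two steps over to the relaxation.*

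## 4 Conclusion and summary

The two QAP-based bounds are tight for paths and complete multipartite graphs with at least one edge, and this can be read off from the Gram vectors of the unreduced relaxation. For $K_{p,q}$ with $p>q$ and $S$ the larger side, the matrix $(a_i^Ta_j)$ is the matrix called $X_1+X_3$ in [3]. The squared distance computed after (4) replaces Lemmas 1 and 2 and Corollary 3 of that paper, and inequality (5) replaces its count of nonzero entries. Coherent algebras and block diagonalization are not needed, and neither are separate arguments for cliques, for $p=q$ and for $p>q$.
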